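\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Fused Lasso Penalized Huber Regression under Infinite Variance:\\
the Exact Worst-Case Rate and a Barrier for Convex M-Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordered predictors and heavy-tailed responses often occur together, and Xin, Xie and Xiao combined the Huber loss with the fused lasso to treat such data. For noise with a $(1+\delta)$-th moment, $0<\delta<1$, they gave the error bound $\sqrt s(\log p/n)^{\delta/(1+\delta)}$ when $n\gtrsim s^2\log p$. We determine how far this bound can be improved on fixed designs with bounded entries and restricted eigenvalues of constant order. Suppose that the coefficient vector has at most $s$ nonzero entries and $k$ jumps, $4\le k\le 2s$, and put $d=\sqrt{sk}\log p$. For large $s$, $n\gtrsim s\log^2p$ and $p\ge n^2$, the worst-case $\ell_2$ error of the best tuned estimator has exact order
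\[
\Big(\frac dn\Big)^{\delta/(1+\delta)}+\frac1{\sqrt s}\Big(\frac{sd}{n}\Big)^{1/(1+\delta)}.
\]
The lower bound holds for all values of the three tuning parameters at once. The second term dominates when $n\le\sqrt s\,d$, and there it persists for every permutation-invariant convex loss. Over all $s$-sparse vectors it also persists, for the sum of the estimation and prediction errors, under every convex penalty of polynomial growth that is fixed before the design. Yet it is not an information-theoretic limit. For independent errors and $n\gtrsim s\log p\log^2s$, the minimax rate over $s$-sparse vectors is $(s\log p/n)^{\delta/(1+\delta)}$, and an exhaustive-search estimator attains it.
\end{abstract}

\section{Introduction}\label{sec1}

In genomics, spectroscopy and signal processing, the predictors of a regression often come in a natural order, and neighbouring predictors tend to have equal effects. The fused lasso of Tibshirani et al.\ \cite{TSR} exploits this by penalizing both the coefficients and their successive differences. Rinaldo \cite{Rin} studied its consistency for the identity design. Cai and Xu \cite{CX} showed that the difference penalty alone needs about $\sqrt{pk}$ Gaussian measurements, up to a logarithm, to recover all vectors in $\R^p$ with $k$ jumps. Genzel et al.\ \cite{GMS} reduced this to $k\log^2p$ when the jumps are well separated. These results do not address noise of infinite variance.

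For noise with only a $(1+\delta)$-th moment, $0<\delta<1$, Sun et al.\ \cite{SZF} proposed to let the threshold of the Huber loss grow with the sample size. On a bounded fixed design with a restricted eigenvalue (RE) condition, their $\ell_1$-penalized estimator of an $s$-sparse vector satisfies
\begin{equation}\label{old}
\|\hat\beta-\beta^*\|_2\lesssim\sqrt s\Big(\frac{\log p}{n}\Big)^{\delta/(1+\delta)}\qquad\text{when } n\gtrsim s^2\log p .
\end{equation}
Xin, Xie and Xiao \cite{XXX} added the fusion penalty, stated the same bound, and concluded that the effective dimension is $s$ whatever the value of $\delta$. The lower bound in \cite{SZF} does not settle the dependence on $s$, because it contains a design constant that is $O(s^{-1/2})$ under the RE condition. Tajdini et al.\ \cite{TLSJ} noted this cancellation for regression without sparsity. They obtained the minimax rate $(p/n)^{\delta/(1+\delta)}$ for random designs with four moments, but with $n$ larger than $p$. For symmetric noise, d'Orsi et al.\ \cite{dOr} proved the Gaussian rate for the Huber lasso. However, they require in addition that the fitted vectors be well spread over the observations. Chen and d'Orsi \cite{CdO} showed that some such property is necessary when the noise has no moment bound.

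Limitations of convex estimators are known in other settings. Zhang et al.\ \cite{ZWJ} proved slow prediction rates for least squares with separable penalties, but on designs that violate the RE condition. Celentano and Montanari \cite{CM} found a barrier for convex penalties with Gaussian designs and $n$ proportional to $p$. Compton and Schramm \cite{CS} found one for exact recovery by unpenalized convex losses in planted linear regression.

This leaves a natural question: what is the best error that the estimator of \cite{XXX} can guarantee under a moment condition and an RE condition, and can another estimator do better? We answer it for bounded designs with $p\ge n^2$, $n\gtrsim s\log^2p$ and $s$ large.

(i) We find the exact worst-case rate of the best tuned estimator for vectors with $s$ nonzero entries and $k\ge4$ jumps. Over all $s$-sparse vectors, \eqref{old} can be improved by the factor
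\begin{equation}\label{gain}
\min\Big\{\sqrt s,\ \frac{n}{s\log p}\Big\}^{(1-\delta)/(1+\delta)}
\end{equation}
and by no more, even if an oracle chooses the tuning parameters after seeing the data.

(ii) This rate has an elbow at $n\asymp s^{3/2}\log p$. Below the elbow, no permutation-invariant convex loss improves it. Nor does any design-independent convex penalty of polynomial growth, if estimation and prediction errors are counted together.

(iii) A nonconvex estimator has no elbow. It attains the minimax rate $(s\log p/n)^{\delta/(1+\delta)}$ once $n\gtrsim s\log p\log^2s$. We do not give an efficient algorithm for it.

Thus the convex M-estimators in (ii) can miss the minimax rate by a power of $s$ on bounded, well-conditioned designs with i.i.d.\ symmetric noise. We know of no earlier result that exhibits this elbow or this gap.

Section \ref{sec2} defines the estimators. Section \ref{sec3} states the upper and lower bounds. Section \ref{sec4} gives an explicit example with an orthogonal design and compares the sample sizes. Section \ref{sec5} closes with some remarks, and all proofs are in the Appendix.

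\begin{notation}
We write $\|v\|_0$ for the number of nonzero entries of $v$, $\one_I$ for the indicator vector of a set $I$, and $\|z\|_n=\|z\|_2/\sqrt n$ for $z\in\R^n$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\delta$ and on the constants in Condition \ref{con2}. The symbols $\lesssim$ and $\asymp$ hide such constants.
\end{notation}

\section{Estimation Method}\label{sec2}

We observe $y=X\beta^*+\varepsilon$, where $X\in\R^{n\times p}$ is a fixed matrix with rows $x_i^\top$. Let $(D\beta)_j=\beta_{j+1}-\beta_j$. For $p\ge4$, $s\le p$ and $4\le k\le2s$, put
\[
\Theta(s,k)=\{\beta\in\R^p:\|\beta\|_0\le s,\ \|D\beta\|_0\le k\}.
\]
The set $\Theta(s,2s)$ consists of all $s$-sparse vectors.

The Huber function $h_\tau(x)$ equals $x^2/2$ for $|x|\le\tau$ and $\tau|x|-\tau^2/2$ otherwise. Its derivative is $\psi_\tau(x)=\sgn(x)\min\{|x|,\tau\}$. The estimator of \cite{XXX} is a solution of
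\begin{equation}\label{FH}
\min_{\beta\in\R^p}\ \frac1n\sum_{i=1}^nh_\tau(y_i-x_i^\top\beta)+P_\lambda(\beta),\qquad
P_\lambda(\beta)=\lambda_1\|\beta\|_1+\lambda_2\|D\beta\|_1,
\end{equation}
with $\tau,\lambda_1>0$ and $\lambda_2\ge0$. It is a special case of
\begin{equation}\label{CM}
\min_{\beta\in\R^p}\ \mathcal L(y-X\beta)+f(\beta).
\end{equation}

\begin{definition}[Losses and Penalties]
A \emph{symmetric convex loss} is a convex function $\mathcal L:\R^n\to\R$ that is invariant under permutations of the coordinates. A \emph{convex penalty of polynomial growth} is a convex function $f:\R^p\to[0,\infty)$ with $f(0)=0$ that is not identically zero and is bounded by a polynomial in $\|\beta\|_2$.
\end{definition}

These losses include $\sum_i\rho(e_i)$ for any convex $\rho$, the square-root loss and the Wilcoxon rank loss. These penalties include all nonzero seminorms and the elastic net. A regularization parameter can be absorbed into $\mathcal L$.

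If $\hat\beta$ solves \eqref{CM} and $e=y-X\hat\beta$, there is a \emph{score vector} $\psi$ with
\begin{equation}\label{kkt}
\psi\in\partial\mathcal L(e),\qquad g:=X^\top\psi\in\partial f(\hat\beta).
\end{equation}
For a symmetric convex loss, exchanging $e_i$ and $e_j$ in the subgradient inequality gives
\begin{equation}\label{mono}
e_i<e_j\ \Longrightarrow\ \psi_i\le\psi_j .
\end{equation}

For comparison we introduce a nonconvex relative of the Dantzig selector \cite{CT}. For $j\le p$, $\sigma\in\{-1,1\}$ and $z\in\R$, let $\zeta(j,\sigma,z)\in\{-1,1\}^n$ have $i$-th entry $1$ exactly when $\sigma x_{ij}\ge z$. Let $\mathcal W_K$ be the set of vectors $w$ with
\[
w_i=\sgn(\Sigma_i)\,\one(|\Sigma_i|\ge l),\qquad i=1,\dots,n,
\]
where $\Sigma$ is a sum of $K$ such vectors and $l\in\{1,\dots,K\}$. Given $t>0$, put $q=st/n$ and $\tau=q^{-1/(1+\delta)}$. We let $\tilde\beta$ be any $s$-sparse vector $\beta$ satisfying
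\begin{equation}\label{test}
\Big|\sum_{i=1}^nw_i\psi_\tau(y_i-x_i^\top\beta)\Big|\le10\tau\,(q\|w\|_1+Kt)\qquad\text{for all }K\ge1,\ w\in\mathcal W_K,
\end{equation}
and set $\tilde\beta=0$ if there is none.

\section{Statistical Theory}\label{sec3}

Throughout, $\delta\in(0,1)$ is fixed.

\begin{condition}[Moment Condition]\label{con1}
The errors are independent, $\E\varepsilon_i=0$, and $\max_i\E|\varepsilon_i|^{1+\delta}\le1$.
\end{condition}

\begin{condition}[Bounded RE Design]\label{con2}
All entries satisfy $|x_{ij}|\le1$, and there are $\kappa_{low},\kappa_{up}>0$ such that
\[
\kappa_{low}\|v\|_2^2\le\|Xv\|_n^2\le\kappa_{up}\|v\|_2^2\qquad\text{whenever }\|v\|_1\le26\sqrt s\|v\|_2 .
\]
\end{condition}

Condition \ref{con1} is the moment condition of \cite{XXX} after rescaling, and the entrywise bound is the normalization used in its proofs. Our cone is a version of the RE cone that does not depend on the support. In the lower bounds of this section, Condition \ref{con2} holds with
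\begin{equation}\label{kappa}
\kappa_{low}=1/144,\qquad\kappa_{up}=10,
\end{equation}
and $26$ could be replaced by any constant. Those designs therefore also satisfy the RE condition of \cite{XXX} of order $O(s)$. That paper further assumes a nonsingular Gram matrix. We drop this assumption to allow $p>n$, and return to it in Section \ref{sec4}.

Our results are expressed through
\[
\phi(d)=\Big(\frac dn\Big)^{\delta/(1+\delta)}+\frac1{\sqrt s}\Big(\frac{sd}{n}\Big)^{1/(1+\delta)}.
\]
The ratio of the second term to the first is $(\sqrt s\,d/n)^{(1-\delta)/(1+\delta)}$. So the second term dominates exactly when $n\le\sqrt s\,d$.

\subsection{An Improved Upper Bound}

Put $b=\lceil\sqrt{s/k}\rceil$ and $\Omega(v)=\|v\|_1+b\|Dv\|_1$. For a threshold $\tau$, write
\[
q=\tau^{-(1+\delta)},\qquad\xi_i=\psi_\tau(\varepsilon_i),\qquad o_i=\one(|\varepsilon_i|>\tau/2).
\]
The first lemma controls the gradient of the loss and the curvature that is lost at large errors.

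\begin{lemma}\label{dev}
Assume Conditions \ref{con1} and \ref{con2}. Let $t\ge\log p$ and $\eta\ge\max\{\sqrt{qt/(nb)},\,t/n\}$. There is $C_2\ge1$, depending only on $\kappa_{up}$, such that with probability at least $1-e^{-t}$, for all $v\in\R^p$,
\[
\frac1n\ip{\xi}{Xv}\le\tau q\|Xv\|_n+C_2\tau\eta\,\Omega(v),\qquad
\frac1n\sum_io_i(x_i^\top v)^2\le4q\|Xv\|_n^2+C_2\eta\,\Omega(v)^2 .
\]
\end{lemma}

\begin{theorem}\label{th1}
Assume Conditions \ref{con1} and \ref{con2}, and let $\beta^*\in\Theta(s,k)$. There are constants $c_1,C_1,C$ with the following property. Let $t\ge\log p$, $n\ge st/c_1$ and $d_t=\sqrt{sk}\,t$, and choose
\[
\eta=\min\Big\{\frac{\sqrt k\,t}{n},\frac{c_1}{s}\Big\},\qquad
\tau^{1+\delta}=\frac{d_t}{ns\eta^2}=\max\Big\{\frac n{d_t},\frac{sd_t}{c_1^2n}\Big\},\qquad
\lambda_1=C_1\tau\eta,\qquad\lambda_2=b\lambda_1 .
\]
Then, with probability at least $1-e^{-t}$, every solution of \eqref{FH} satisfies
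\[
\|\hat\beta-\beta^*\|_2+\|X(\hat\beta-\beta^*)\|_n\le C\phi(d_t).
\]
\end{theorem}

The required sample size is linear in $s$ rather than quadratic. The threshold $\tau$ is not monotone in $n$: it decreases up to the elbow and increases afterwards.

\subsection{A Matching Lower Bound}

We use designs in which one sparse direction is seen by only $m$ observations. Stacking blocks that see complementary directions is an idea also used in \cite{CdO}.

\begin{definition}[Two-Block Design]
Let $n/s\le m\le n/2$, $N=n-m$ and $Z\in[-\frac12,\frac12]^{N\times p}$. Let $u$ be $s$-sparse with $\|u\|_1=1$ and $\|u\|_2\le6/\sqrt s$. With $a=\sgn(u)$ and $\omega=\sqrt{n/(ms)}$, define
\[
X=\begin{pmatrix}\omega\,\one a^\top\\ Z(I-ua^\top)\end{pmatrix}.
\]
The first $m$ rows form the block $A$ and the other $N$ rows form the block $B$. For $v\in\R^p$, put
\[
\bar v=v-\ip av u,\qquad\alpha(v)=|\ip av|/\sqrt s .
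\]
\end{definition}

Since $\ip au=1$, for any $\psi\in\R^n$ and $g=X^\top\psi$ we have
\begin{equation}\label{split}
\ip gu=\omega\sum_{i\in A}\psi_i,\qquad
\ip gv=\ip{\psi_B}{Zv}\quad\text{if $v$ vanishes on the support of $u$.}
\end{equation}

The next lemma supplies $Z$. Part (b) is a form of the quotient property of random matrices \cite{LPRT}, and we prove it by the small-ball argument of Mendelson \cite{Men}.

\begin{lemma}\label{rand}
Let $n/2\le N<n$. Let $I_1,\dots,I_J\subseteq\{1,\dots,p\}$ be disjoint sets of a common size $b\ge1$, with $J/n$ larger than an absolute constant. Put $\ell=\lfloor\log(J/n)/(2\log24)\rfloor$. There is $Z\in[-\frac12,\frac12]^{N\times p}$ with the following properties, in which $C$ is absolute.
\begin{enumerate}
\item[(a)] For all $v$, $\big|\|Zv\|_2-\sqrt{N/12}\,\|v\|_2\big|\le C\sqrt{\log p}\,\|v\|_1$ and $\|Zv\|_2\le C\sqrt p\,\|v\|_2$. If $\|Dv\|_0\le4n$, then $\|Zv\|_2\le C\sqrt{n\log p}\,\|v\|_2$.
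\item[(b)] If at least $Q\ge\ell$ entries of $\psi\in\R^N$ are at least $\theta>0$, then $\ip{\psi}{Z\one_{I_j}}\ge\theta\sqrt{Qb\ell}/7$ for at least $n$ indices $j$.
\item[(c)] Suppose that $\ip{\psi}{Z\one_I}=\lambda_1\nu_I+\lambda_2\gamma_I$ for $N+2$ disjoint nonempty intervals $I$, with integers $\nu_I,\gamma_I$ and real $\lambda_1,\lambda_2$. Then $\psi=0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{des}
A two-block design satisfies $\|Xv\|_n^2=\alpha(v)^2+\|Z\bar v\|_2^2/n$, $\alpha(v)\le\|v\|_2$ and $\|\bar v\|_2\le7\|v\|_2$. If $Z$ has property (a) and $n\ge Cs\log p$, then Condition \ref{con2} holds with \eqref{kappa}.
\end{lemma}

The lower bound comes from a conflict between the two blocks. The penalty must be strong enough to dominate the scores in $B$. It then shrinks $\hat\beta$ along $u$, and by \eqref{split} only the $m$ scores in $A$ can resist. The following definition records the resulting inequality.

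\begin{definition}[Balanced Score]
For a two-block design, $\psi\in\R^n$ is \emph{$(d,C_0)$-balanced} if $W:=\sum_{i\in A}\psi_i>0$ and
\begin{equation}\label{bal}
\theta\sqrt Q\le C_0\sqrt{\frac{n}{md}}\;W
\end{equation}
whenever at least $Q\ge\log p$ entries of $\psi_B$ are at least $\theta$.
\end{definition}

\begin{lemma}\label{noise}
Fix $C_0\ge1$. There are $c,C$, depending on $C_0$ and $\delta$, with the following property. Let $p\ge n\ge Cs\log^2p$ and $C\log p\le d\le2s\log p$. Consider a two-block design in one of two cases.
\begin{enumerate}
\item[(i)] $n\le\sqrt s\,d$ and $m=\lceil n/s\rceil$. Call $\psi$ admissible for $e$ if \eqref{mono} holds.
\item[(ii)] $n>\sqrt s\,d$ and $m=\lfloor n/2\rfloor$. Call $\psi$ admissible for $e$ if it is a positive multiple of $(\psi_\tau(e_i))_{i\le n}$ for some $\tau>0$.
\end{enumerate}
There are i.i.d.\ errors satisfying Condition \ref{con1}, symmetric in case (i), for which the following holds with probability at least $3/4$. For every $\Delta\in\R^p$ such that some $(d,C_0)$-balanced vector is admissible for $\varepsilon-X\Delta$,
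\begin{equation}\label{dich}
\alpha(\Delta)\ge c\,\phi(d)\qquad\text{or}\qquad\|X\Delta\|_n\ge c\,\phi(d)\sqrt{\log p}.
\end{equation}
\end{lemma}

To turn the second alternative into an $\ell_2$ bound, we use the fact that a fused lasso solution has few constant pieces.

\begin{lemma}\label{runs}
Consider a two-block design with $4\le s\le n$ in which $Z$ has properties (a) and (c). Suppose that $u$ and $\beta^*$ vanish outside $\{1,\dots,s\}$. For any $y$, any convex $\mathcal L$, and $f=P_\lambda$ with $\lambda_1>0$ and $\lambda_2\ge0$, every solution of \eqref{CM} satisfies
\[
\|X(\hat\beta-\beta^*)\|_n\le C\sqrt{\log p}\,\|\hat\beta-\beta^*\|_2 .
\]
\end{lemma}

We can now state the main result.

\begin{theorem}\label{th2}
There are $c,C$, depending only on $\delta$, with the following property. Let $s\ge C$, $4\le k\le2s$, $n\ge Cs\log^2p$, $p\ge n^2$ and $d=\sqrt{sk}\log p$. There exist a design satisfying Condition \ref{con2} with \eqref{kappa}, a vector $\beta^*\in\Theta(s,k)$, and i.i.d.\ errors satisfying Condition \ref{con1}, such that with probability at least $3/4$,
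\[
\|\hat\beta-\beta^*\|_2\ge c\,\phi(d)
\]
simultaneously for all $\tau,\lambda_1>0$, all $\lambda_2\ge0$ and all solutions of \eqref{FH}.

If $n\le\sqrt s\,d$, the errors can be taken symmetric, and on the same event the bound holds with every symmetric convex loss in place of the Huber loss.
\end{theorem}

Theorem \ref{th1} with $t=\log p$ and Theorem \ref{th2} give the exact rate, and $k=2s$ gives \eqref{gain}. Following \cite{XXX}, write the rate as $\sqrt{p_{\rm eff}/n_{\rm eff}}$ with $n_{\rm eff}=(n/\log p)^{2\delta/(1+\delta)}$. Under the assumptions of Theorem \ref{th2},
\[
p_{\rm eff}\asymp(sk)^{\delta/(1+\delta)}\max\Big\{1,\frac{s\sqrt k\log p}{n}\Big\}^{2(1-\delta)/(1+\delta)}.
\]
So the effective dimension does depend on $\delta$. The geometric mean $\sqrt{sk}$ is the analogue of the quantity $\sqrt{pk}$ in \cite{CX}, and our signal uses closely spaced jumps as theirs does.

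\subsection{Other Convex Penalties and the Minimax Rate}

Below the elbow, changing the penalty does not help on the class of all $s$-sparse vectors.

\begin{theorem}\label{th3}
There are $c,C$, depending only on $\delta$, with the following property. Let $p\ge Cn$, $d=s\log(p/n)$ and $Cs\log^2p\le n\le\sqrt s\,d$. Let $f$ be any convex penalty of polynomial growth. There exist a design satisfying Condition \ref{con2} with \eqref{kappa}, an $s$-sparse $\beta^*$, and i.i.d.\ symmetric errors satisfying Condition \ref{con1}, such that with probability at least $3/4$,
\[
\|\hat\beta-\beta^*\|_2+\|X(\hat\beta-\beta^*)\|_n\ge\frac c{\sqrt s}\Big(\frac{s^2\log(p/n)}{n}\Big)^{1/(1+\delta)}
\]
simultaneously for all symmetric convex losses and all solutions of \eqref{CM}. If also $p\le n\log n$, the bound holds for $\|\hat\beta-\beta^*\|_2$ alone.
\end{theorem}

The last theorem shows that other estimators can do better.

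\begin{theorem}\label{th4}
(i) Assume Conditions \ref{con1} and \ref{con2}, and let $\beta^*$ be $s$-sparse. If $t\ge\log(n+p)$ and $n\ge Cst\log^2(2s)$, then with probability at least $1-e^{-t}$ the estimator defined by \eqref{test} satisfies
\[
\|\tilde\beta-\beta^*\|_2+\|X(\tilde\beta-\beta^*)\|_n\le C(st/n)^{\delta/(1+\delta)}.
\]
(ii) Let $p\ge n\ge Cs\log p$. There is a design satisfying Condition \ref{con2} with \eqref{kappa} on which the following holds. For every estimator $\hat\beta$ there are an $s$-sparse $\beta^*$ and errors satisfying Condition \ref{con1}, not necessarily identically distributed, such that with probability at least $1/2$,
\[
\|\hat\beta-\beta^*\|_2\ge c\,\big(s\log(p/s)/n\big)^{\delta/(1+\delta)}.
\]
\end{theorem}

Suppose that $p\ge n^2$ and $s\log^3p\lesssim n\le s^{3/2}\log(p/n)$. Then every estimator in Theorem \ref{th3} misses the minimax rate by a factor of order at least $(s^{3/2}\log p/n)^{(1-\delta)/(1+\delta)}$. By Theorem \ref{th1}, the retuned estimator \eqref{FH} loses no more than this. It is therefore rate optimal among these convex M-estimators.

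\section{Studies on an Orthogonal Design}\label{sec4}

\subsection{An Explicit Example}

The second term of $\phi$ already appears, without its logarithm, on a design with entries $\pm1$ whose Gram matrix is the identity.

Let $n=p$ and $s$ be powers of two with $4s\le n\le s^2/100$. Let $X$ be the Hadamard matrix $((-1)^{\ip xz})_{x,z}$ indexed by $\mathbb F_2^{\log_2n}$. Order its columns so that those in a fixed subspace of cardinality $s$ occupy the positions $2,4,\dots,2s$. Put $q=100n/s^2$ and $T=q^{-1/(1+\delta)}$. Let $\beta^*$ equal $3T$ at these positions and $0$ elsewhere. Let the errors be i.i.d., equal to $\pm T$ with probability $q/2$ each and to $0$ otherwise. They satisfy Condition \ref{con1}.

\begin{proposition}\label{had}
In this example, with probability at least $1-e^{-12(n/s)^2}$, every solution of \eqref{FH} for every $\tau,\lambda_1>0$ and $\lambda_2\ge0$ satisfies
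\[
\|\hat\beta-\beta^*\|_2>\frac1{\sqrt s}\Big(\frac{s^2}{100n}\Big)^{1/(1+\delta)}.
\]
\end{proposition}

For instance, take $\delta=1/2$ and $n\asymp s^{9/8}$. The error of \eqref{FH} then grows at least like $s^{1/12}$ under every tuning. The error of $\tilde\beta$ is $O(s^{-1/24}\log^{1/3}s)$ by Theorem \ref{th4}.

\subsection{Comparison of the Results}

Table \ref{table1} lists the order that $n/\log p$ has to exceed for each guarantee to give a vanishing error over all $s$-sparse vectors. Under the assumptions of Theorem \ref{th2}, the middle row is necessary as well as sufficient.

\begin{table}[h]
\centering
\caption{Order of $n/\log p$ beyond which the error vanishes, for $p\ge n$}\label{table1}
\begin{tabular}{lll}
\toprule
&general $\delta$&$\delta=1/2$\\
\midrule
Bound \eqref{old}&$s^{\max\{2,(1+\delta)/(2\delta)\}}$&$s^2$\\
Best tuning of \eqref{FH}&$s^{(3-\delta)/2}$&$s^{5/4}$\\
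Estimator \eqref{test}&$s\log^2s$&$s\log^2s$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec5}

We determined the worst-case rate of fused lasso penalized Huber regression on bounded RE designs, for $0<\delta<1$, large $s$, $p\ge n^2$ and $n\gtrsim s\log^2p$. The rate contains a term that arises because the penalty can shrink a direction that few observations see. For sparse vectors, this term is shared by a large class of convex M-estimators but is absent from the minimax rate.

Three questions remain. First, our lower bounds do not cover observation weights or penalties that depend on the design, nor multistage procedures. We do not know whether any polynomial-time method removes the second term on all bounded RE designs. Second, the tuning in Theorem \ref{th1} uses $s$, $k$, $\delta$ and the moment bound, and an adaptive choice would be useful. Third, the rate is a worst case over the positions of the jumps, and signals with long constant pieces may allow a faster one.

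\appendix
\section{Appendix}

Under Condition \ref{con1}, for $q=\tau^{-(1+\delta)}$,
\begin{equation}\label{clip}
|\E\xi_i|\le\E|\varepsilon_i|\one(|\varepsilon_i|>\tau)\le\tau q,\qquad\E\xi_i^2\le\tau^2q,\qquad\E o_i\le4q.
\end{equation}
We use Bernstein's inequality in the following form. If the $Y_i$ are independent, $|Y_i|\le H$ and $\sum_i\E Y_i^2\le V$, then
\begin{equation}\label{bern}
\PP\Big\{\sum_i(Y_i-\E Y_i)>\sqrt{2Vx}+\tfrac43Hx\Big\}\le e^{-x}.
\end{equation}

\subsection{Proof of Lemma \ref{dev}}
\begin{proof}
Call $\chi=\one_I/b$ an atom if $I$ is an interval with $|I|\le2b$. There are at most $p^2$ atoms. By Condition \ref{con2}, each satisfies $|x_i^\top\chi|\le2$ and $\|X\chi\|_n^2\le2\kappa_{up}/b$.

Every $v$ can be written as $\sum_\chi c_\chi\chi$ with $\sum_\chi|c_\chi|\le\Omega(v)$. To see this, split $\{1,\dots,p\}$ into intervals $G$ with $b\le|G|\le2b$, and let $j_0$ minimize $|v_j|$ over $G$. The restriction $v_G$ equals $v_{j_0}\one_G$ plus one term $\pm(Dv)_j\one_I$, with $I\subseteq G$ an interval, for each pair $j,j+1\in G$. Moreover $b|v_{j_0}|\le\|v_G\|_1$. Summing over $G$ proves the claim.

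Apply \eqref{bern} with $x=6t$ to two families of sums. For $Y_i=\pm\xi_ix_i^\top\chi$ we can take $H=2\tau$ and $V=2\kappa_{up}n\tau^2q/b$. For $Y_i=\pm o_i(x_i^\top\chi)(x_i^\top\chi')$ we can take $H=4$ and $V=32\kappa_{up}nq/b$. Outside an event of probability $2(p^2+p^4)e^{-6t}\le e^{-t}$, all atoms then satisfy
\[
\Big|\frac1n\sum_i(\xi_i-\E\xi_i)x_i^\top\chi\Big|\le C_2\tau\eta,\qquad
\Big|\frac1n\sum_i(o_i-\E o_i)(x_i^\top\chi)(x_i^\top\chi')\Big|\le C_2\eta .
\]
Expanding $v$ in atoms bounds the centred parts of the two sums in the lemma. By \eqref{clip}, their means are at most $\tau q\|Xv\|_n$ and $4q\|Xv\|_n^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
\begin{proof}
Take $C_1=4C_2$ and $c_1\le1/8$. We have $q=ns\eta^2/d_t$ and $t/b\le d_t/s$. Hence
\[
\frac{qt}{nb}\le\eta^2,\qquad\frac tn\le\eta,\qquad q\le\sqrt s\,\eta\le\frac18 .
\]
We work on the event of Lemma \ref{dev} and localize as in \cite{FLSZ,SZF}. Let $v=l(\hat\beta-\beta^*)$, where $l$ is the largest number in $(0,1]$ with $\Omega(v)\le\tau/2$. By convexity, the objective at $\beta^*+v$ is at most its value at $\beta^*$.

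Since $|x_i^\top v|\le\tau/2$,
\[
h_\tau(\varepsilon_i-x_i^\top v)-h_\tau(\varepsilon_i)\ge-\xi_ix_i^\top v+\tfrac12(1-o_i)(x_i^\top v)^2 .
\]
Since $\beta^*\in\Theta(s,k)$ and $b\sqrt k\le\sqrt s+\sqrt k\le\frac52\sqrt s$,
\[
\Omega(\beta^*+v)-\Omega(\beta^*)\ge\Omega(v)-2\sqrt s\|v\|_2-2b\sqrt k\|Dv\|_2\ge\Omega(v)-12\sqrt s\|v\|_2 .
\]
Combining these with Lemma \ref{dev} gives
\[
\tfrac14\|Xv\|_n^2+\lambda_1\Omega(v)\le12\lambda_1\sqrt s\|v\|_2+\tau q\|Xv\|_n+C_2\tau\eta\,\Omega(v)+\tfrac12C_2\eta\,\Omega(v)^2 .
\]
The last two terms sum to at most $\lambda_1\Omega(v)/2$. Also $\tau q\|Xv\|_n\le\frac18\|Xv\|_n^2+2\tau^2q^2$ and $2\tau^2q^2\le s\lambda_1^2$. Therefore
\begin{equation}\label{basic}
\tfrac18\|Xv\|_n^2+\tfrac12\lambda_1\Omega(v)\le12\lambda_1\sqrt s\|v\|_2+s\lambda_1^2 .
\end{equation}
If $\|v\|_2\ge\sqrt s\lambda_1$, then \eqref{basic} gives $\|v\|_1\le26\sqrt s\|v\|_2$, and Condition \ref{con2} gives $\|v\|_2\le104\sqrt s\lambda_1/\kappa_{low}$. So in all cases \eqref{basic} yields
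\[
\|v\|_2+\|Xv\|_n\le C\sqrt s\lambda_1,\qquad\Omega(v)\le Cs\lambda_1\le CC_1c_1\tau,
\]
with $C$ independent of $c_1$. For $c_1$ small enough, $\Omega(v)<\tau/2$, and so $l=1$.

Finally, $\sqrt s\,\tau\eta$ equals $(d_t/n)^{\delta/(1+\delta)}$ if $\eta=\sqrt k\,t/n$. Otherwise it equals $c_1s^{-1/2}(sd_t/(c_1^2n))^{1/(1+\delta)}$. Hence $\sqrt s\lambda_1\le C\phi(d_t)$.
\end{proof}

\subsection{Proof of Lemma \ref{rand}}
\begin{proof}
Let $Z$ have i.i.d.\ entries, uniform on $[-\frac12,\frac12]$. We show that each property holds with probability at least $0.9$.

(a) The matrix deviation inequality \cite[Theorem 9.1.1]{Ver}, applied to $\sqrt{12}Z$, states that for every $\mathcal T\subseteq\R^p$,
\[
\E\sup_{v\in\mathcal T}\big|\|Zv\|_2-\sqrt{N/12}\,\|v\|_2\big|\le C\,\E\sup_{v\in\mathcal T}|\ip Gv|,\qquad G\sim\mathcal N(0,I_p).
\]
The right side is at most $C\sqrt{\log p}$ for the unit $\ell_1$ ball, and at most $C\sqrt p$ for the unit sphere. The unit vectors with $\|Dv\|_0\le4n$ lie in at most $p^{4n}$ subspaces of dimension $4n+1$, so for them it is at most $C\sqrt{n\log p}$. Markov's inequality and homogeneity give (a).

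(b) The vectors $Y_j=Z\one_{I_j}/\sqrt b$ are i.i.d. Fix $\psi$ as in (b). Split the $N$ coordinates into $\ell$ groups, each containing at least $Q/(2\ell)$ entries that are at least $\theta$. The contribution $\Sigma$ of one group to $\ip{\psi}{Y_j}$ is a linear combination of independent centred uniform variables. It is therefore symmetric, and
\[
\E\Sigma^2\ge\frac{\theta^2Q}{24\ell},\qquad\E\Sigma^4\le3(\E\Sigma^2)^2 .
\]
The Paley--Zygmund inequality gives $\PP\{\Sigma\ge\theta\sqrt{Q/(48\ell)}\}\ge1/24$. The groups are independent, so the half-space $\{z:\ip{\psi}{z}\ge\theta\sqrt{Q\ell}/7\}$ contains $Y_j$ with probability at least $24^{-\ell}\ge\pi:=\sqrt{n/J}$.

Let $\mu$ be the law of $Y_1$ and $\mu_J$ the empirical measure. For a class of sets of VC dimension at most $n$, the relative deviation inequality \cite{AST} and Sauer's lemma give
\[
\PP\Big\{\mu(H)-\mu_J(H)>x\sqrt{\mu(H)}\ \text{ for some $H$ in the class}\Big\}\le4(2eJ/n)^ne^{-Jx^2/4}.
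\]
Half-spaces in $\R^N$ have VC dimension $N+1\le n$. With $x=\sqrt\pi/2$ the bound is $4(2eJ/n)^ne^{-\sqrt{nJ}/16}$, which is at most $0.1$ when $J/n$ is large. Outside this event, every half-space of probability at least $\pi$ contains at least $J\pi/2\ge n$ of the $Y_j$.

(c) Fix the intervals and the integers. The $(N+2)\times N$ matrix with rows $(Z\one_I)^\top$ has a density. Project its columns onto the orthogonal complement of the vectors $(\nu_I)$ and $(\gamma_I)$, which has dimension at least $N$. The projected matrix has rank $N$ almost surely, and this forces $\psi=0$. There are only countably many choices of intervals and integers.
\end{proof}

\subsection{Proof of Lemma \ref{des}}
\begin{proof}
The identity follows from $m\omega^2=n/s$. We have $\alpha(v)\le\|v\|_2$ by Cauchy--Schwarz, $\|v-\bar v\|_2\le6\alpha(v)$, and $\|\bar v\|_1\le2\|v\|_1$. The entries of $X$ are bounded by one because $\omega\le1$ and $\|Zu\|_\infty\le1/2$.

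Let $\|v\|_2=1$ and $\|v\|_1\le26\sqrt s$. By (a) and $n\ge Cs\log p$,
\[
0.2\|\bar v\|_2-0.01\le\|Z\bar v\|_2/\sqrt n\le0.3\|\bar v\|_2+0.01 .
\]
Hence $\|Xv\|_n^2\le1+2.11^2\le10$. If $\alpha(v)<1/12$, then $\|\bar v\|_2\ge1/2$ and $\|Z\bar v\|_2/\sqrt n\ge0.09$. So $\|Xv\|_n\ge1/12$ in every case.
\end{proof}

\subsection{Proof of Lemma \ref{noise}}
\begin{proof}
Write $e=\varepsilon-X\Delta$. On $A$ we have $e_i=\varepsilon_i+h$, where the shift $h$ does not depend on $i$ and $|h|=\sqrt{n/m}\,\alpha(\Delta)$. The assumptions imply $n\ge d\log p$.

\medskip\noindent(i) Put
\[
C_3=(6400C_0)^2,\qquad q=\frac{C_3n}{sd},\qquad T=\Big(\frac{1-\delta}{2q}\Big)^{1/(1+\delta)} .
\]
From $Cs\log^2p\le n\le2s^{3/2}\log p$ we get $\sqrt s\ge(C/2)\log p$. Thus $\log p/s\le q\le C_3/\sqrt s\le1$ for $C$ large. Let $\varepsilon_i$ be symmetric, equal to zero with probability $1-q$, and such that $\PP\{|\varepsilon_i|>x\}=q(T/x)^2$ for $x\ge T$. Then
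\[
\E|\varepsilon_i|^{1+\delta}=\frac{2qT^{1+\delta}}{1-\delta}=1,\qquad\E|\varepsilon_i|=2qT .
\]

Let $T_j=2^jT$ and $\mu_j=nq4^{-j}$. Let $j_*$ be the least $j\ge0$ with $mq4^{-j}\le1/10$. Since $m\le2n/s$, we have $\mu_{j_*}\ge\min\{nq,s/80\}\ge10^4\log p$ for $C$ large. Consider the three events
\[
\max_{i\in A}\varepsilon_i\le T_{j_*},\qquad
\sum_{i\in A}\Big(1+\frac{2|\varepsilon_i|}T\Big)\le100m,\qquad
\#\{i\in B:\varepsilon_i>4T_j\}\ge\frac{\mu_j}{128}\quad(0\le j\le j_*).
\]
Each fails with probability at most $1/20$. The first follows from a union bound and the second from Markov's inequality. In the third, the $j$-th count is binomial with mean at least $\mu_j/64$, so Chernoff's inequality bounds the failure probability by $\sum_{j\le j_*}e^{-\mu_j/512}$.

On these events, let $\psi$ be admissible and balanced, and suppose that
\begin{equation}\label{sup1}
|h|\le T\qquad\text{and}\qquad\|X\Delta\|_2^2\le nqT^2/256 .
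\end{equation}
For each $j\le j_*$, at most $\mu_j/256$ entries of $X\Delta$ exceed $T_j$ in absolute value. So at least $\mu_j/256\ge\log p$ indices $i\in B$ have $e_i>3T_j$. Let $\theta_j$ be the smallest $\psi_i$ among them. By \eqref{bal} and $n/m\le s$,
\[
\theta_j\le16C_0\sqrt{\frac{s}{d\mu_j}}\;W=\frac{16C_0}{\sqrt{C_3}}\,\frac sn\,2^jW .
\]
For $i\in A$, let $j(i)$ be the least $j\ge0$ with $\varepsilon_i\le T_j$. Then $j(i)\le j_*$, $2^{j(i)}\le1+2|\varepsilon_i|/T$ and $e_i\le2T_{j(i)}$. By \eqref{mono}, $\psi_i\le\theta_{j(i)}$. Summing over $A$ gives
\[
W\le\frac{16C_0}{\sqrt{C_3}}\,\frac sn\,100m\,W\le\frac W2,
\]
which contradicts $W>0$.

So \eqref{sup1} fails. Either $\alpha(\Delta)>T/\sqrt s$, or $\|X\Delta\|_n>T\sqrt q/16\ge T\sqrt{\log p}/(16\sqrt s)$. Since $T/\sqrt s\asymp\phi(d)$ in this case, \eqref{dich} follows.

\medskip\noindent(ii) Put $q=d/(100C_0^2n)$ and $T=(2q)^{-1/(1+\delta)}$. Then $q\le\min\{1/4,1/\log p\}$, and $nq\ge100\log p$ for $C$ large. Let $\varepsilon_i=(1-q)T$ with probability $q$, and $\varepsilon_i=-qT$ otherwise. The mean is zero and $\E|\varepsilon_i|^{1+\delta}\le2qT^{1+\delta}=1$. By Chernoff's inequality, with probability at least $3/4$ the block $A$ has at most $nq$ positive errors and the block $B$ has at least $nq/4$.

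On this event, let $\psi$ be admissible and balanced. By homogeneity we may take $\psi_i=\psi_\tau(e_i)$. Suppose that $|h|\le qT$ and $\|X\Delta\|_2^2\le nqT^2/128$. In $A$, a negative error gives $e_i\le0$ and a positive one gives $e_i\le T$. Hence $W\le nq\min\{T,\tau\}$.

At most $nq/8$ entries of $X\Delta$ exceed $T/4$ in absolute value. So at least $nq/8\ge\log p$ indices in $B$ have $e_i\ge T/2$, and for them $\psi_i\ge\frac12\min\{T,\tau\}$. Since $n/m\le3$, \eqref{bal} gives
\[
\tfrac12\sqrt{nq/8}\le C_0\sqrt{3/d}\;nq .
\]
This says $nq\ge d/(96C_0^2)$, contrary to the choice of $q$.

Therefore $\alpha(\Delta)>qT/2$, or $\|X\Delta\|_n^2>qT^2/128\ge(qT)^2\log p/128$. Since $qT\asymp\phi(d)$ in this case, \eqref{dich} follows.
\end{proof}

\subsection{Proof of Lemma \ref{runs}}
\begin{proof}
A run is a maximal interval on which $\hat\beta$ is constant. Call a run active if it is contained in $\{s+1,\dots,p\}$ and its value $\hat\beta_I$ is nonzero. For an active run $I$, \eqref{kkt} and \eqref{split} give
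\[
\ip{\psi_B}{Z\one_I}=\lambda_1\sgn(\hat\beta_I)|I|+\lambda_2\gamma_I,\qquad\gamma_I=\sum_j\sgn(\hat\beta_I-\hat\beta_j),
\]
where $j$ ranges over the one or two positions adjacent to $I$.

Suppose that there are at least $N+2$ active runs. Then $\psi_B=0$ by (c), so $\sgn(\hat\beta_I)\gamma_I<0$ for every active run. This means that every position adjacent to an active run has a strictly larger absolute value. The left neighbour of the rightmost active run is therefore nonzero. It lies in $\{s+1,\dots,p\}$ because there are at least two active runs, so it is active too. Each of these two runs then exceeds the other in absolute value, which is impossible.

So there are at most $N+1$ active runs. Let $\Delta=\hat\beta-\beta^*$. The vector $\bar\Delta$ agrees with $\hat\beta$ beyond position $s$, and hence $\|D\bar\Delta\|_0\le s+2(N+2)\le4n$. By (a) and Lemma \ref{des},
\[
\|X\Delta\|_n\le\alpha(\Delta)+C\sqrt{\log p}\,\|\bar\Delta\|_2\le C\sqrt{\log p}\,\|\Delta\|_2 .\qedhere
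\]
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
\begin{proof}
Let $k_0=\min\{k,s\}$ and $k_1=\lfloor k_0/4\rfloor\ge k_0/8$. Note that $b=\lceil\sqrt{s/k_0}\rceil$. Define a vector made of $k_1$ spikes and one plateau:
\[
w_j=\begin{cases}\sqrt{s/k_0},&j=2,4,\dots,2k_1,\\ 1,&2k_1+2\le j\le s,\\ 0,&\text{otherwise.}\end{cases}
\]
It has $2k_1+2\le k$ jumps. It satisfies $s/4\le\|w\|_1\le2s$, $\|w\|_2^2\le2s$ and $\|Dw\|_1\ge\sqrt{sk_0}/4$. Thus $u=w/\|w\|_1$ lies in $\Theta(s,k)$, and
\[
\|u\|_2\le6/\sqrt s,\qquad P_\lambda(u)\ge\lambda_1+\lambda_2/(8b).
\]
Take $\beta^*=8s\phi(d)u$. The nonzero entries of $\beta^*$ and $D\beta^*$ are at least $4\phi(d)$ in absolute value.

Choose $J=\lfloor(p-s)/b\rfloor$ disjoint intervals $I_j$ of length $b$ in $\{s+1,\dots,p\}$. Since $b\le\sqrt s\le\sqrt n$ and $p\ge n^2$, we have $J/n\ge p^{1/4}/4$. So $c\log p\le\ell\le\log p$ with $c$ absolute. Take $m$ as in Lemma \ref{noise} and $Z$ from Lemma \ref{rand}. The resulting two-block design satisfies Condition \ref{con2} by Lemma \ref{des}.

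Let $\hat\beta$ solve \eqref{CM} with $f=P_\lambda$, let $\psi,g$ be as in \eqref{kkt}, and put $\Delta=\hat\beta-\beta^*$. We may assume $\|\Delta\|_2\le\phi(d)$. Then $\hat\beta$ has the signs of $u$ on the support of $u$, and $D\hat\beta$ has the signs of $Du$ on the support of $Du$. By \eqref{split},
\[
\omega W=\ip gu=P_\lambda(u)>0 .
\]
Suppose that at least $Q\ge\log p$ entries of $\psi_B$ are at least $\theta>0$. By (b), for some $j$,
\[
\frac{\theta\sqrt{Qb\ell}}7\le\ip g{\one_{I_j}}\le P_\lambda(\one_{I_j})\le\lambda_1b+2\lambda_2\le16b\,P_\lambda(u)=16b\,\omega W .
\]
Since $\omega^2=n/(ms)$ and $b/s\le3/\sqrt{sk}$, this gives \eqref{bal} with an absolute constant $C_0$. For $\theta\le0$, \eqref{bal} is trivial. So $\psi$ is $(d,C_0)$-balanced.

The vector $\psi$ is admissible for every symmetric convex loss if $n\le\sqrt s\,d$, and for every Huber loss otherwise. Also $C\log p\le d\le2s\log p$ because $s$ is large. Lemma \ref{noise} therefore gives \eqref{dich}, on an event that depends on neither the loss nor the tuning. In the first alternative, $\|\Delta\|_2\ge\alpha(\Delta)\ge c\phi(d)$. In the second, Lemma \ref{runs} gives $\|\Delta\|_2\ge c\phi(d)$.
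\end{proof}

\subsection{Proof of Theorem \ref{th3}}
\begin{proof}
We take for $u$ the flat sparse direction on which the penalty is largest. Let $\mathcal V$ be the set of vectors with exactly $s$ nonzero entries, each equal to $\pm1/s$. It is symmetric and spans $\R^p$, so its convex hull contains a Euclidean ball of some radius $\varrho>0$ around the origin. Put
\[
F(M)=\max_{v\in\mathcal V}f(Mv).
\]
By convexity, $F(M)$ is also the maximum of $f$ on $M\operatorname{conv}\mathcal V$, so it is positive for large $M$. Since $F$ grows polynomially, there is $K$ such that $F(2M)\le KF(M)$ for arbitrarily large $M$.

Let $r=\phi(d)$, and fix such an $M$ with $F(M)>0$ and $M\varrho\ge\max\{2r,16Kr\}$. Let $u\in\mathcal V$ attain $F=F(M)$, and set $\beta^*=Mu$. We have $0\le f\le KF$ on the ball of radius $M\varrho$ around $\beta^*$. Hence all subgradients at points within distance $r$ of $\beta^*$ have norm at most $2KF/(M\varrho)\le F/(8r)$.

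Let $\|\Delta\|_2\le r$ and $g\in\partial f(\beta^*+\Delta)$. Then $f(\beta^*+\Delta)\ge7F/8$ and $|\ip g\Delta|\le F/8$. The subgradient inequalities at $0$ and at $Mv$, for $v\in\mathcal V$, give
\[
M\ip gu\ge3F/4,\qquad M\ip g{v-u}\le F/4 .
\]
Consequently
\begin{equation}\label{flat}
\ip gu>0\qquad\text{and}\qquad\ip gv\le2\ip gu\quad\text{for all }v\in\mathcal V .
\end{equation}

Take $m=\lceil n/s\rceil$. Apply Lemma \ref{rand} to the $p-s$ singletons outside the support of $u$, so that $\ell\asymp\log(p/n)$ and $\ell\le\log p$. The resulting two-block design satisfies Condition \ref{con2} by Lemma \ref{des}.

Let $\hat\beta=\beta^*+\Delta$ solve \eqref{CM}, with $\psi,g$ as in \eqref{kkt}. We may assume $\|\Delta\|_2\le r$. Suppose that at least $Q\ge\log p$ entries of $\psi_B$ are at least $\theta>0$. Let $v\in\mathcal V$ equal $1/s$ at $s$ of the positions provided by (b). By \eqref{split} and \eqref{flat},
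\[
\theta\sqrt{Q\ell}/7\le\ip gv\le2\omega W,\qquad W>0 .
\]
So $\psi$ is $(d,C_0)$-balanced with an absolute $C_0$, and it satisfies \eqref{mono}. The assumptions give $d\ge n/\sqrt s\ge C\log p$, so Lemma \ref{noise}(i) yields \eqref{dich}. As $\alpha(\Delta)\le\|\Delta\|_2$, the first claim follows.

By (a) and Lemma \ref{des}, $\|X\Delta\|_n\le C\sqrt{p/n}\,\|\Delta\|_2$. If $p\le n\log n$, both alternatives in \eqref{dich} therefore give $\|\Delta\|_2\ge c\phi(d)$.
\end{proof}

\subsection{Proof of Theorem \ref{th4}}
\begin{proof}
(i) We approximate each level set of the fitted error by a vector in some $\mathcal W_K$, with smaller $K$ at higher levels. This is Maurey's empirical method, used at several scales as in work on restricted isometries \cite{RV,HR}.

There are at most $2p(n+1)$ distinct vectors $\zeta(j,\sigma,z)$. So $|\mathcal W_K|\le(4p(n+1))^K\le e^{3Kt}$. Write $\Gamma(w,K)=q\|w\|_1+Kt$. By \eqref{clip} and \eqref{bern} with $x=5Kt$,
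\begin{equation}\label{good}
|\ip w\xi|\le10\tau\Gamma(w,K),\qquad\sum_i|w_i|o_i\le10\Gamma(w,K)\qquad\text{for all }K\ge1,\ w\in\mathcal W_K,
\end{equation}
outside an event of probability $\sum_K3e^{-2Kt}\le e^{-t}$. Fix errors for which \eqref{good} holds. Then $\beta^*$ satisfies \eqref{test}, and hence so does $\tilde\beta$.

Let $\Delta=\tilde\beta-\beta^*$, which we may assume is nonzero. Put $z=X\Delta$, $R=\|z\|_n$ and $L=\|\Delta\|_1$. As $\Delta$ is $2s$-sparse, Condition \ref{con2} gives $\|\Delta\|_2\le CR$ and $\|z\|_\infty\le L\le C\sqrt sR$.

Define $G_i=\psi_\tau(\varepsilon_i)-\psi_\tau(\varepsilon_i-z_i)$. Then $G_iz_i\ge0$ and $|G_i|\ge(1-o_i)\min\{|z_i|,\tau/2\}$. Since both $\beta^*$ and $\tilde\beta$ satisfy \eqref{test},
\begin{equation}\label{both}
\ip wG\le20\tau\Gamma(w,K)\qquad\text{for all }K\ge1,\ w\in\mathcal W_K .
\end{equation}

Draw an index $j'$ with probability $|\Delta_{j'}|/L$ and an independent $U$ uniform on $[-1,1]$. The random vector $\zeta(j',\sgn\Delta_{j'},U)$ has mean $z/L$. For the rest of this part, $\E$ and $\PP$ refer only to this auxiliary randomness.

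For $j\ge0$ let $r_j=2^{j-2}R$, and consider the $O(\log(2s))$ indices $j$ with $2r_j\le L$. Put
\[
K_j=\lceil24(j+1)L^2/r_j^2\rceil\le C(j+1)4^{-j}s .
\]
Let $z'$ be $L$ times the average of $K_j$ independent copies of the random vector above. Set $w_i=\sgn(z_i')\one(|z_i'|\ge r_j)$, so that $w\in\mathcal W_{K_j}$. Hoeffding's inequality gives
\[
\PP\{|z_i'-z_i|\ge r_j/2\}\le2e^{-3(j+1)}\le4^{-j}/8 .
\]
We need three facts about $w$.
\begin{enumerate}
\item Each $z_i'/L$ is an average of i.i.d.\ signs with mean $z_i/L$. So $\E w_i$ is an odd nondecreasing function of $z_i$, and $G_i\,\E w_i\ge0$ for every $i$.
\item If $|z_i|\ge2r_j$, then $\E|w_i|\ge|\E w_i|\ge1/2$.
\item We have $\E\|w\|_1\le\#\{i:|z_i|\ge r_j/2\}+n4^{-j}\le65n4^{-j}$. Since $st=nq$, it follows that $\E\Gamma(w,K_j)\le C(j+1)4^{-j}nq$.
\end{enumerate}
Take expectations in \eqref{both} and in the second inequality of \eqref{good}. By the first two facts,
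\begin{align*}
\tfrac12\min\{2r_j,\tau/2\}\,\#\{i:|z_i|\ge2r_j,\ o_i=0\}&\le20\tau\,\E\Gamma(w,K_j),\\
\tfrac12\,\#\{i:|z_i|\ge2r_j,\ o_i=1\}&\le10\,\E\Gamma(w,K_j).
\end{align*}
By the third fact, $n_j=\#\{i:|z_i|\ge2r_j\}$ satisfies $n_j\le C(1+\tau/r_j)(j+1)4^{-j}nq$.

Entries with $|z_i|<R/2$ contribute at most $nR^2/4$ to $\|z\|_2^2=nR^2$. Every other entry satisfies $2r_j\le|z_i|<4r_j$ for one of the indices $j$ considered. Hence
\[
\frac34\le\frac1n\sum_j4^jn_j\le Cq\sum_j(j+1)\Big(1+2^{-j}\frac\tau R\Big)\le Cq\log^2(2s)+\frac{Cq\tau}R .
\]
The first term on the right is at most $1/4$ by the assumption on $n$. So $R\le Cq\tau=C(st/n)^{\delta/(1+\delta)}$, which proves (i).

\medskip\noindent(ii) We use responses that are rarely nonzero, as in \cite{DLLO,TLSJ}. By the sparse Varshamov--Gilbert lemma \cite[Lemma 4.10]{Mas}, there is a set $\mathcal P$ of $s$-sparse unit vectors with mutual distances at least $1/2$ and $\log|\mathcal P|\ge cs\log(p/s)$. Put $\gamma=1+1/\delta$.

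Let $X$ have i.i.d.\ entries, uniform on $[-\frac12,\frac12]$. By the matrix deviation inequality, as in Lemma \ref{rand}(a), Condition \ref{con2} holds with \eqref{kappa} with probability at least $0.9$. Each $x_i^\top v$ with $v\in\mathcal P$ is sub-Gaussian with an absolute constant. By Markov's inequality we can therefore fix such an $X$ that also satisfies
\begin{equation}\label{mom}
\frac1{|\mathcal P|}\sum_{v\in\mathcal P}\sum_{i=1}^n(1+|x_i^\top v|)^{\gamma+1}\le Cn .
\end{equation}

Let $q=c's\log(p/s)/n\le1/2$, $T=(4q)^{-1/(1+\delta)}$ and $r=qT\le1$. For $\beta^*=rv$ with $v\in\mathcal P$, write $z_i=x_i^\top v$ and $l_i=\max\{1,\lceil|z_i|\rceil\}$. Draw the responses independently as follows.
\begin{itemize}
\item If $ql_i^\gamma\le1$, let $y_i=\sgn(z_i)Tl_i^{-1/\delta}$ with probability $q|z_i|l_i^{1/\delta}\le ql_i^\gamma$, and $y_i=0$ otherwise.
\item If $ql_i^\gamma>1$, let $y_i$ be the unbiased random rounding of $rz_i$ to an adjacent integer.
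\end{itemize}
In both cases $\E y_i=rz_i=x_i^\top\beta^*$. In the first case $\E|y_i|^{1+\delta}\le qT^{1+\delta}=1/4$, so $\E|y_i-rz_i|^{1+\delta}\le1$. In the second case $|y_i-rz_i|\le1$. Thus Condition \ref{con1} holds.

Let $\nu$ be the probability measure that puts mass $1-q$ at $0$ and, for each integer $l\ge1$, mass $q2^{-l-2}$ at each of $\pm Tl^{-1/\delta}$ and $\pm l$. In both cases the Kullback--Leibler divergence from the law of $y_i$ to $\nu$ is at most
\[
2q+ql_i^\gamma\log(2^{l_i+2}l_i^\gamma)\le Cql_i^{\gamma+1}.
\]
In the second case this uses $|y_i|\le l_i$ and $1/q<l_i^\gamma$. By \eqref{mom}, the mutual information between $y$ and a uniform $v\in\mathcal P$ is at most $Cnq$. For $c'$ small, Fano's inequality shows that every test misidentifies $v$ with probability at least $1/2$. So for some $v$, the estimation error is at least $r/4\asymp q^{\delta/(1+\delta)}$ with probability at least $1/2$.
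\end{proof}

\subsection{Proof of Proposition \ref{had}}
\begin{proof}
Let $u=\beta^*/\|\beta^*\|_1$ and $m=n/s\ge4$. Then $Xu=\one_A$, where $A$ is the orthogonal complement of the chosen subspace and $|A|=m$. The number of nonzero errors has mean $100m^2$. By Chernoff's inequality it is at least $50m^2$ with probability at least $1-e^{-12m^2}$.

On this event, suppose that $\Delta=\hat\beta-\beta^*$ has $\|\Delta\|_2\le T/\sqrt s$, so that $\|X\Delta\|_2^2\le mT^2$. Put $e=\varepsilon-X\Delta$, $\psi_i=\psi_\tau(e_i)$ and $g=X^\top\psi/n\in\partial P_\lambda(\hat\beta)$. The nonzero entries and the jumps of $\beta^*$ keep their signs in $\hat\beta$. Hence $\ip gu=\lambda_1+2\lambda_2\ge\|g\|_\infty$. By orthogonality,
\[
\|\psi\|_2=\sqrt n\|g\|_2\le n\|g\|_\infty\le n\ip gu=\sum_{i\in A}\psi_i\le m\min\{\tau,2T\}.
\]
The last step uses $\sum_{i\in A}|e_i|\le mT+\sqrt m\|X\Delta\|_2\le2mT$.

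On the other hand, at most $4m$ entries of $X\Delta$ exceed $T/2$ in absolute value. So at least $50m^2-4m\ge49m^2$ residuals satisfy $|e_i|\ge T/2$. This gives $\|\psi\|_2\ge7m\min\{\tau,T/2\}>m\min\{\tau,2T\}$, a contradiction.
\end{proof}

\end{document}
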